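\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\bs}{\boldsymbol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title[Gradient convergence and fold-free warping]{Gradient convergence and
fold-free warping for polyharmonic splines on arbitrary data sites}
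\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the gradients of polyharmonic spline approximants converge
uniformly as the fill distance tends to zero, with no assumption on the
separation of the data sites. For the kernel of degree $\beta$ in dimension
$d\geq 2$, this holds precisely when $\beta\geq 1$. The range includes the thin
plate spline in the plane and the biharmonic spline in space, whose native
spaces contain functions with unbounded gradient. Convergence holds up to the
boundary of a Lipschitz domain, along smooth closed surfaces, and in the presence
of a nugget. In the interior, the gradients of the interpolants converge with
order up to $d+\beta-1$. As a consequence, the landmark warp fitted to a
sufficiently smooth bi-Lipschitz deformation is free of folds as soon as the
landmarks are dense enough, however they cluster. The main tool is an inverse
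estimate for the error in which an arbitrary length takes the place of the
separation radius. We also show that no higher derivative is stable beyond the
range given by the Sobolev embedding.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
Landmark-based registration and mesh deformation reconstruct a deformation from
its values at scattered points. The usual kernels are $|x|^2\log|x|$ in $\R^2$
and $-|x|$ in $\R^3$, see \cite{Boo}. With samplet compression \cite{AKMW} or
preconditioned multipole methods \cite{GO}, such splines can be fitted to very
large point sets. A warp is only of use if it does not fold. Avesani, Kempf,
Multerer and Wendland \cite[Section 4.2]{AKMW} test this after the computation,
by evaluating the Jacobian determinant on a grid.

One would like to know beforehand that enough landmarks prevent folding. This
requires uniform convergence of the gradient, which the error analysis in
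\cite[Section 2.3]{AKMW} does not provide. For both kernels the native space is
locally $H^2$, and $H^2$ does not embed into $W^1_\infty$ in two or three
dimensions. A function of arbitrarily small bending energy can thus create a
fold. Inverse inequalities are of limited help, since their constants blow up
when two landmarks approach each other. We show that the gradient converges all
the same.

\subsection{Literature review}
For the polyharmonic kernel of degree $\beta$, the estimates of Duchon
\cite{Duc} and the later sampling inequalities \cite{ALT} give uniform
convergence of the derivatives of order $j<\beta/2$ on arbitrary data sites, see
also \cite{Pow,Wen}. Higher rates are proved in \cite{Joh}, on lattices in
\cite{Buh}, and away from the boundary in \cite{Bej,Mat}. Inverse inequalities
in terms of the separation radius are found in \cite{NWW}. In one variable,
Shadrin's solution \cite{Sha} of de Boor's conjecture bounds the $k$-th derivative
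of the spline interpolant of degree $2k-1$ independently of the knots. This is
one derivative more than the Sobolev embedding gives. We know of no
corresponding convergence theorem for scattered data in several variables. In
registration, folds are avoided by constraining the landmarks \cite{EA} or by
replacing the spline with a flow \cite{JM}.

The closest results belong to the regularity theory of elliptic equations. A
maximum principle for the gradient of planar biharmonic functions goes back to
Miranda \cite{Mir}. Mayboroda and Maz'ya \cite{MM09,MM14} proved that, for
integers $k$ with $2\leq d\leq 2k+1$, the solution in $H^k_0(\Omega)$ of
$(-\Delta)^ku=g\in C_c^\infty(\Omega)$ has bounded derivatives of order
$\lfloor k-(d-1)/2\rfloor$ in every bounded domain $\Omega$. If $2k-d\in\{1,2\}$,
this order is one, and the Dirichlet condition at an isolated boundary point is
an interpolation condition. For these $k$, the bare gradient bound in
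Corollary~\ref{cor:exact} below is therefore essentially theirs. We need and
prove more than boundedness, and we treat all real orders as well as regularized
approximation. Our proofs do not rely on their theorems.

\subsection{The approach taken}
Multiplying the error by a function preserves its zeros, wherever they lie. We
test the equation of the error against the error times a singular weight and
pass to logarithmic polar coordinates. This is the strategy of \cite{MM09,MM14}.
The analysis of weighted fractional Laplacians by quotients of Gamma functions
appears in \cite{Eil}. Here, we write the phase of such a quotient as a
difference of two angles, which makes the required positivity visible for all
$1\leq\beta\leq2$ and all $d$ at once. The outcome is a gradient bound together
with a square-summable bound for the oscillation over all scales. The latter
turns boundedness into convergence by Widman's hole filling argument \cite{Wid}.
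A nugget is handled by writing a regularized solution as an average of
interpolating ones, an idea known from determinantal sampling \cite{FSS}.

\subsection{Contributions}
Let $h$ denote the fill distance and $\nu^2\geq 0$ the nugget. None of the
following statements involves the separation radius or the number of data sites.
\begin{itemize}
\item For $\beta\geq1$, the gradient of the error is bounded by $\rho^{-1}$ times
a mean of the error at scale $\rho$, plus a term which measures the smoothness of
the target. The scale $\rho\leq 1$ is arbitrary (Theorem~\ref{thm:local}).
\item On Lipschitz domains and on smooth closed submanifolds, the Lipschitz
constant of the error is $\mathcal{O}\big(((1+\nu^2)h)^\theta\big)$ for some
$\theta>0$ (Theorem~\ref{thm:conv}). For interpolation of smooth functions, the
gradient error in the interior is $\mathcal{O}(h^{d+\beta-1})$
(Theorem~\ref{thm:interior}).
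\item Warps fitted to dense landmarks do not fold (Corollary~\ref{cor:fold}).
For the two kernels above, it suffices that the true deformation is bi-Lipschitz
and belongs to $W^2_p$ for some $p>d$.
\item The range is sharp (Theorem~\ref{thm:sharp}). For $d\geq2$, the derivatives
of order $j\geq1$ converge uniformly for all smooth targets without a mesh
condition if $j<\beta/2$, or if $j=1$ and $\beta\geq1$. In all other cases they
are not even bounded independently of the sites.
\end{itemize}

\subsection{Outline}
Section~\ref{sec:setting} fixes the setting and records two standard estimates.
Section~\ref{sec:gradient} proves the local gradient estimate.
Section~\ref{sec:error} derives the error bounds, the result on warps and the
counterexamples. Section~\ref{sec:conclusion} states what remains open.

\section{Polyharmonic splines and their residuals}\label{sec:setting}

\subsection{Polyharmonic approximation}
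Throughout, let $d\geq2$, $\beta>0$ and
\[
k:=\frac{d+\beta}{2},\qquad L:=(-\Delta)^k,\qquad
|\varphi|_k^2:=\langle L\varphi,\varphi\rangle,\qquad
w(z):=(1+|z|^2)^{-(d+2k)/2}.
\]
The order $k$ need not be an integer. Functions are real-valued, $B_r(x)$ is an
open ball and $B_r:=B_r(0)$. Since $L\varphi=\mathcal{O}(w)$ for
$\varphi\in C_c^\infty(\R^d)$, the distribution $Lu$ is defined by duality
whenever $wu\in L_1$. It vanishes for polynomials of degree less than $2k$. The
\emph{polyharmonic kernel} is
\[
\Kcal(x):=\begin{cases}C_{d,\beta}|x|^\beta\log|x|,&\text{if $\beta$ is an even
integer},\\ C_{d,\beta}|x|^\beta,&\text{otherwise},\end{cases}
\]
normalized by $L\Kcal=\delta_0$. We fix an integer $q$ with
$\lfloor\beta/2\rfloor\leq q<2k$. Then $\Kcal$ is conditionally positive definite
with respect to the polynomials $\Pcal_q$ of degree at most $q$.

Let $X=\{x_1,\dots,x_N\}$ be $\Pcal_q$-unisolvent and let $\nu\geq0$. The
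approximant of a function $f$ is
$s_{X,\nu}f=\sum_ic_i\Kcal(\cdot-x_i)+p$, where $p\in\Pcal_q$, the measure
$\sum_ic_i\delta_{x_i}$ annihilates $\Pcal_q$, and
\begin{equation}\label{eq:system}
f(x_i)-s_{X,\nu}f(x_i)=\nu^2c_i,\qquad i=1,\dots,N.
\end{equation}
This is the universal Kriging predictor with nugget $\nu^2$, and
$s_X:=s_{X,0}$ is the interpolation operator.

We recall some facts on the native space semi-norm $|\cdot|_\Ncal$, see
\cite[Chapters 10 and 13]{Wen} and \cite[Section 2]{AKMW}. For $f\in H^k(\R^d)$,
\begin{equation}\label{eq:native}
|s_{X,\nu}f|_\Ncal\leq|f|_\Ncal\leq|f|_k,\qquad
\|f-s_{X,\nu}f\|_{\ell_2(X)}\leq\nu|f|_k.
\end{equation}
Let $\Xi=\{\xi_l\}$ be a minimal unisolvent set with Lagrange polynomials $p_l$.
Applying the functional $\delta_z-\sum_lp_l(z)\delta_{\xi_l}$ to a function $u$ in
the native space gives
\begin{equation}\label{eq:growth}
|u(z)|\leq C_\Xi\Big(|u|_\Ncal+\max_\Xi|u|\Big)(1+|z|)^{m},\qquad
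m:=\max\Big\{q,\frac{q+\beta+1}{2}\Big\}<2k.
\end{equation}
If $\beta>2$, the same bracket also bounds $\nabla u$ on bounded sets.

\subsection{Residuals}
We fix a smoothness exponent $\gamma\in(1,2k]$ and set
$\eta:=\min\{\gamma-1,1/2\}$. The notation $\lesssim$ hides constants which
depend only on $d$, $\beta$ and $\gamma$. In Section~\ref{sec:error} they may also
depend on $q$ and on the set $E$ considered there.

\begin{definition}
For a distribution $g$ and an open set $\Omega$, let $[g]_{\gamma,\Omega}$ be the
smallest constant such that
\[
|\langle g,\varphi\rangle|\leq[g]_{\gamma,\Omega}\,r^{\gamma-\beta/2}|\varphi|_k
\quad\text{for all }B_r(y)\subset\Omega,\ r\leq1,\
\varphi\in C_c^\infty\big(B_r(y)\big).
\]
We write $[g]_\gamma:=[g]_{\gamma,\R^d}$ and
$\|f\|_\gamma:=\|f\|_{H^k(\R^d)}+[Lf]_\gamma$.
\end{definition}

\begin{example}\label{ex:classes}
There holds $[g]_{\gamma,\Omega}\lesssim\|g\|_{L_\infty(\Omega)}$. More generally,
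let $k\leq\sigma\leq2k$ and $2\leq p\leq\infty$. For $\varphi$ as above,
scaling gives
$\|(-\Delta)^{k-\sigma/2}\varphi\|_{L_{p'}}\leq
Cr^{\sigma-d/p-\beta/2}|\varphi|_k$. Hence
\[
[Lf]_\gamma\leq C\|(-\Delta)^{\sigma/2}f\|_{L_p}\quad\text{if }
\gamma\leq\sigma-d/p.
\]
For $(d,\beta)=(2,2)$ and $(d,\beta)=(3,1)$ we have $k=2$. Every compactly
supported $f\in W^2_p(\R^d)$ with $p>d$ then has a finite norm $\|f\|_\gamma$
with $\gamma=2-d/p$.
\end{example}

\begin{definition}
A function $u$ with $wu\in H^k(\R^d)\cap L_1(\R^d)$ is a \emph{residual with source
$g$} if there are finitely many distinct points $x_i$ and numbers $c_i$ such that
\begin{equation}\label{eq:residual}
Lu=g-\sum_ic_i\delta_{x_i}\quad\text{and}\quad c_iu(x_i)\geq0\ \text{ for all }i.
\end{equation}
\end{definition}

By \eqref{eq:system}, the error $f-s_{X,\nu}f$ is a residual with source $Lf$. We
measure the size of a function at the point $x$ and the scale $\rho$ by
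\[
T_\rho u(x):=\int_{\R^d}|u(x+\rho z)|\,w(z)\,dz.
\]
If $\rho\leq1$ and $u$ is a residual with source $g$, then $u(x+\rho\,\cdot)$ is a
residual whose source $g_\rho$ satisfies
$[g_\rho]_\gamma\leq\rho^\gamma[g]_\gamma$.

\subsection{Two standard estimates}
We use the basic calculus of pseudodifferential operators on Sobolev and
H\"older--Zygmund spaces, see \cite{Tay}. A smooth cutoff near the frequency zero
splits $L=L_0+L_1$. Here, $L_0$ is elliptic with a smooth nonnegative symbol of
order $2k$, and $L_1$ is the convolution with a smooth function all of whose
derivatives are $\mathcal{O}(w)$.

\begin{lemma}\label{lem:cacc}
If $u$ is a residual with source $g$ and $\chi\in C_c^\infty(\R^d)$ is fixed, then
\[
\|wu\|_{H^k}+\|\chi Lu\|_{H^{-k}}\leq C_\chi\big(T_1u(0)+[g]_\gamma\big).
\]
\end{lemma}

\begin{proof}
Set $U:=wu$, so that $\|U\|_{L_1}=T_1u(0)$. The operator $wL_0w^{-1}$ differs from
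$L_0$ by an operator of order $2k-1$. From $w(x)w(x-y)\lesssim w(y)$ we get
$\|wL_1u\|_{L_\infty}\lesssim\|U\|_{L_1}$, and a partition of unity gives
$\|wg\|_{H^{-k}}\lesssim[g]_\gamma$. We multiply \eqref{eq:residual} by $w$ and
pair it with $U$. By the sign condition, the point masses can be dropped, and
\[
\|U\|_{H^k}^2\lesssim\|U\|_{H^{k-1/2}}^2+\|U\|_{L_1}^2+[g]_\gamma\|U\|_{H^k}.
\]
The first term on the right is absorbed by interpolation between $H^k$ and
$H^{-k}\supset L_1$. The second bound follows from
$wLu=(wL_0w^{-1})U+wL_1u$.
\end{proof}

\begin{lemma}\label{lem:interior}
If $wu\in L_1$ and $Lu=g$ in $B_1$, then
\[
\|u\|_{C^{1,\eta}(B_{1/2})}+\|u\|_{H^k(B_{1/2})}\lesssim T_1u(0)+[g]_{\gamma,B_1}.
\]
\end{lemma}

\begin{proof}
Testing $g$ against a bump $r^{-d}\varphi((\cdot-y)/r)$ gives
$\mathcal{O}(r^{\gamma-2k}[g]_{\gamma,B_1})$. Hence, locally in $B_1$, the source
is bounded both in the H\"older--Zygmund space of order $1+\eta-2k$ and in
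$H^{-k}$. Let $\chi\in C_c^\infty(B_1)$ equal one on $B_{7/8}$. In $B_{3/4}$, we have
$L_0(\chi u)=g-L((1-\chi)u)-L_1(\chi u)$, and each derivative of the last two
terms is bounded there by a multiple of $T_1u(0)$. A parametrix of $L_0$ gives
the claim.
\end{proof}

\section{A gradient estimate without separation radius}\label{sec:gradient}
For $\beta>2$, Lemma~\ref{lem:cacc} already controls the gradient. In the next two
subsections we assume $1\leq\beta\leq2$, and we set $a:=1-\beta/2\in[0,1/2]$.

\subsection{The operator in logarithmic coordinates}
Let $Y_n$ be a spherical harmonic of degree $n$ and write $z=r\omega$ with
$\omega\in\Sph$. The Fourier transform of $r^\lambda Y_n$ is
\[
i^{-n}2^{\lambda+d}\pi^{d/2}\,
\frac{\Gamma((n+d+\lambda)/2)}{\Gamma((n-\lambda)/2)}\,r^{-d-\lambda}Y_n,
\]
by \cite[Chapter IV]{SW} and analytic continuation in $\lambda$. Using this twice,
we find $L(r^{1+i\tau}Y_n)=M_n(\tau)r^{1+i\tau-2k}Y_n$ away from the origin, where
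\begin{equation}\label{eq:symbol}
M_n(\tau)=4^k\,\frac{\Gamma(p+k+a+iy)\,\Gamma(p+k-iy)}
{\Gamma(p+a+iy)\,\Gamma(p-iy)},\qquad p:=\frac{n-1}{2},\quad y:=\frac{\tau}{2}.
\end{equation}
The only real zeros occur at $\tau=0$ for $n\in I$, where $I:=\{1\}$ if $\beta>1$
and $I:=\{0,1\}$ if $\beta=1$. They correspond to the linear functions and to the
cone $|z|$. We set
\[
m_n(\tau):=\begin{cases}(1+n^2+\tau^2)^k,&n\notin I,\\
\tau^2(1+\tau^2)^{k-1},&n\in I.\end{cases}
\]

\begin{lemma}\label{lem:symbol}
There are numbers $\kappa_n$, positive if $n\in I$ and $\beta<2$ and zero
otherwise, such that
\[
m_n(\tau)\lesssim\re M_n(\tau)\leq|M_n(\tau)+i\kappa_n\tau|\lesssim m_n(\tau)
\quad\text{for all }n\geq0,\ \tau\in\R.
\]
\end{lemma}

\begin{proof}
By Stirling's formula, $|M_n|$ is comparable to $m_n$ for large $n+|\tau|$. If
$a=0$, then $M_n=4^k|\Gamma(p+k+iy)/\Gamma(p+iy)|^2$ is positive, except for a
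double zero at $n=1$, $\tau=0$. This proves the claim for $\beta=2$.

Let $a>0$. Since $M_n(-\tau)=\overline{M_n(\tau)}$, we may assume $y>0$. The
partial fraction expansion of $\Gamma'/\Gamma$ shows that the argument of
$\Gamma(p+a+iy)\Gamma(p-iy)$ is
\[
\Theta(p):=\sum_{l=0}^\infty\int_{p+l}^{p+l+a}\frac{y}{x^2+y^2}\,dx.
\]
This is the total angle under which the intervals $[p+l,p+l+a]$ are seen from the
point $iy$. For $p\geq0$, they are disjoint and cover only part of $[0,\infty)$.
For $p=-1/2$, the first interval lies in $[-1/2,0]$, because $a\leq1/2$. Its mirror
image lies in $[0,1/2]$ and does not overlap the other intervals. In both cases
$0<\Theta(p)<\pi/2$. Therefore
\[
\arg M_n(\tau)=\Theta(p+k)-\Theta(p)\in(-\pi/2,\pi/2).
\]
The integrand decreases on $[0,\infty)$, so the terms with $l\geq2$ sum to at most
$a\pi/2\leq\pi/4$. The two remaining terms tend to zero as $p+y\to\infty$. Hence
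$|\arg M_n|\leq\pi/3$ for large $n+\tau$. Moreover, $M_n(0)>0$ for $n\notin I$; for
$n=0$, both factors in the denominator of \eqref{eq:symbol} are negative.

By compactness, it remains to consider $n\in I$ and $y\to0$. The zero of $M_n$ is
simple. One of the intervals ends at the origin, so that $\Theta(p)\to\pi/2$,
while $\Theta(p+k)$ is comparable to $y$. Thus
$M_n(\tau)=-i\kappa_n\tau+\mathcal{O}(\tau^2)$ with $\kappa_n>0$. Finally,
$\arg M_n+\pi/2\geq\Theta(p+k)\gtrsim y$ gives $\re M_n\gtrsim\tau^2$.
\end{proof}

For a function $v$ on the cylinder $Z:=\R\times\Sph$, let $v_n$ be its spherical
component of degree $n$, and let $\Pi v:=\sum_{n\in I}v_n$. We denote the norm
and inner product of $L_2(\Sph)$ by $\|\cdot\|$ and $(\cdot,\cdot)$, and we set
\[
|v|_Z^2:=\|v-\Pi v\|_{H^k(Z)}^2+\|\partial_t\Pi v\|_{H^{k-1}(Z)}^2.
\]
Let $b$ be the bilinear form which acts on $v_n$ by the Fourier multiplier
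$M_n(\tau)+i\kappa_n\tau$ in the variable $t$. For $n\in I$, it is understood as
the form with multiplier $(M_n(\tau)+i\kappa_n\tau)/\tau^2$ acting on
$\partial_tv_n$. Lemma~\ref{lem:symbol} says that
\begin{equation}\label{eq:coercive}
|b(v,\tilde v)|\lesssim|v|_Z|\tilde v|_Z\quad\text{and}\quad
b(v,v)\gtrsim|v|_Z^2.
\end{equation}
Now let $U,\tilde U\in H^k(\R^d)$ have compact support in $\R^d\setminus\{0\}$. Set
$v(t,\omega):=e^{-t}U(e^t\omega)$ and define $\tilde v$ likewise. Fourier inversion
in $t$ and \eqref{eq:symbol} give, first for smooth functions and then by density,
\begin{equation}\label{eq:transfer}
\big\langle LU,|z|^{\beta-2}\tilde U\big\rangle
=b(v,\tilde v)-\sum_{n\in I}\kappa_n\int_\R(\partial_tv_n,\tilde v_n)\,dt.
\end{equation}
The powers of $e^t$ cancel, since $(1-2k)+(\beta-2)+1+d=0$.

\subsection{Growth at a data site}
Let $\Hcal$ be the space of functions in $H^k(\R^d)$ with support in
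$\overline{B_5}$. It is a Hilbert space with norm $|\cdot|_k$. In this subsection,
$Y$ is any finite set, $g$ satisfies
\begin{equation}\label{eq:source}
\|g\|_{H^{-k}}+[g]_{\gamma,B_3}\leq1,
\end{equation}
and $U\in\Hcal$ is the function which vanishes on $Y$ and solves
\begin{equation}\label{eq:weak}
\langle LU,\varphi\rangle=\langle g,\varphi\rangle\quad
\text{for all }\varphi\in\Hcal\text{ with }\varphi|_Y=0.
\end{equation}
In particular, $\|U\|_{L_\infty}\lesssim|U|_k\lesssim1$. We measure oscillation
modulo affine functions and cones:
\[
\Acal_x:=\Pcal_1+\operatorname{span}\{|\cdot-x|\},\qquad
\osc(u;x,r):=\frac1r\min_{P\in\Acal_x}\|u-P\|_{L_\infty(B_r(x))}.
\]
For $P=c_0+c_1\cdot(z-x)+c_2|z-x|$, the norm $\|P\|_{L_\infty(B_r(x))}$ is
comparable to $|c_0|+r|c_1|+r|c_2|$.

\begin{lemma}\label{lem:site}
For every $y\in Y\cap B_2$, there holds
\[
|U(z)|\lesssim|z-y|\quad\text{for all }z\in\R^d,\qquad
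\sum_{j=0}^\infty\osc(U;y,2^{-j})^2\lesssim1.
\]
\end{lemma}

\begin{proof}
Set $v(t,\omega):=e^{-t}U(y+e^t\omega)$, which vanishes for $t\geq2$, and
\[
S:=|v|_Z,\qquad A:=S+\sup_{t\in\R}\|\Pi v(t,\cdot)\|.
\]
On every slab of length two, the $H^k$-norm of $v$ is $\mathcal{O}(A)$. We show
that $A\lesssim1$.

\emph{Step 1: $A$ is finite.} In this step, constants may depend on $U$ and $Y$.
By \eqref{eq:weak}, we have $LU=g+c\delta_y$ near $y$ for some $c\in\R$.
Lemma~\ref{lem:interior} and $U(y)=0$ give
\[
U=c\,\Kcal(\cdot-y)+c_1\cdot(z-y)+U_1,\qquad U_1(z)=\mathcal{O}(|z-y|^{1+\eta})
\ \text{ as }z\to y,
\]
where $LU_1=g$ near $y$. Since $1+\eta<2k$, it follows that
$T_rU_1(y)=\mathcal{O}(r^{1+\eta})$. By Lemma~\ref{lem:interior} again,
$\|U_1(y+r\,\cdot)\|_{H^k(B_{1/2})}=\mathcal{O}(r^{1+\eta})$. Hence, as
$t\to-\infty$, the function $v$ converges exponentially fast, in $H^k$ on unit
slabs, to $c_1\cdot\omega$ if $\beta>1$ and to $c_1\cdot\omega+cC_{d,1}$ if
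$\beta=1$. The limit lies in the range of $\Pi$, so $A<\infty$.

\emph{Step 2: The test functions.} Let $\psi\in C^\infty(\R)$ vanish near
$-\infty$ and satisfy $|\psi^{(l)}(t)|\leq C_l(1+|t|)$ for $l\geq0$, with fixed
constants $C_l$. The function
\[
\varphi(z):=\psi(\log|z-y|)\,|z-y|^{\beta-2}U(z)
\]
belongs to $\Hcal$ and vanishes on $Y$. A partition of unity in $t$ splits it into
pieces $\varphi_j$, $j\leq2$, supported where $|t-j|<1$. With $r=e^j$, scaling gives
$|\varphi_j|_k\lesssim(1+|j|)r^{\beta/2-1}A$. By \eqref{eq:source},
$|\langle g,\varphi_j\rangle|\lesssim(1+|j|)r^{\gamma-1}A$, and so
$|\langle g,\varphi\rangle|\lesssim A$.

Fix a smooth nondecreasing function $\vartheta$ with $\vartheta(t)=0$ for $t\leq0$
and $\vartheta(t)=1$ for $t\geq1$, and set $\vartheta_{t_0}:=\vartheta(\cdot-t_0)$.
Then $|\vartheta_{t_0}v|_Z\lesssim A$. As $t_0\to-\infty$, the functions
$\vartheta_{t_0}v$ tend to $v$ weakly with respect to $|\cdot|_Z$. We apply
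\eqref{eq:transfer}, centered at $y$, to $\vartheta_{t_0}v$ and $\psi v$ and pass
to this limit. The left-hand side tends to $\langle LU,\varphi\rangle$, because
$L\varphi$ is smooth near $y$. An integration by parts and \eqref{eq:weak} yield
\begin{equation}\label{eq:flux}
\bigg|b(v,\psi v)+\frac12\sum_{n\in I}\kappa_n\int_\R\psi'\|v_n\|^2\,dt\bigg|
\lesssim A.
\end{equation}
For $\psi=\vartheta_{t_0}$, the sum is nonnegative. Letting $t_0\to-\infty$ and
using \eqref{eq:coercive}, we obtain
\begin{equation}\label{eq:S}
S^2\lesssim A.
\end{equation}

\emph{Step 3: The degenerate components.} We claim that
\begin{equation}\label{eq:slice}
\int_\R\vartheta_{t_0}'\|\Pi v\|^2\,dt\lesssim A+SA\quad\text{for all }t_0\leq2.
\end{equation}
If $\beta<2$, then $\kappa_n>0$ for $n\in I$. The claim is then \eqref{eq:flux} with
$\psi=\vartheta_{t_0}$, since $|b(v,\psi v)|\lesssim SA$.

If $\beta=2$, all $\kappa_n$ vanish, and we use the truncated logarithmic weight
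\[
\psi(t):=\int_t^\infty(\vartheta_{t_0}-\vartheta_3)\,dt'\geq0.
\]
It is constant near $-\infty$, it satisfies $\psi(t)\leq4+|t|$, and its derivatives
are bounded independently of $t_0$. Applying \eqref{eq:flux} to
$\vartheta_{t_1}\psi$ and letting $t_1\to-\infty$ gives $b(v,\psi v)\lesssim A$.
We bound $b(v,\psi v)$ from below, one degree at a time. Brackets denote pairings
on $Z$.

For $n\neq1$, the symbol $Q_n:=\sqrt{M_n}$ satisfies
$|Q_n^{(l)}(\tau)|\leq C_l(1+n+|\tau|)^k(1+|\tau|)^{-l}$ by Stirling's formula. It
is thus the product of $n^k+(1+\tau^2)^{k/2}$ and a symbol of order zero with
uniform bounds. Up to a constant factor, the commutator $[Q_n,\psi]$ has the
amplitude $Q_n'(\tau)(\psi(t)-\psi(t'))/(t-t')$, which involves only derivatives
of $\psi$. Hence $\|[Q_n,\psi]v_n\|_{L_2(Z)}\lesssim\|v_n\|_{H^k(Z)}$, uniformly in
$n$ and $t_0$. As $\psi\geq0$,
\[
b(v_n,\psi v_n)=\langle Q_nv_n,\psi Q_nv_n\rangle
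+\langle Q_nv_n,[Q_n,\psi]v_n\rangle\geq-C\|v_n\|_{H^k(Z)}^2.
\]
For $n=1$, we have $M_1=\tau^2Q^2$ with a positive symbol $Q$ of order $k-1$, and
\[
b(v_1,\psi v_1)=\big\langle Q\partial_tv_1,Q(\psi\partial_tv_1)\big\rangle
+\big\langle(Q^2-Q(0)^2)\partial_tv_1,\psi'v_1\big\rangle
+Q(0)^2\langle\partial_tv_1,\psi'v_1\rangle.
\]
The first term is at least $-CS^2$ by the same commutator argument. Since
$Q^2-Q(0)^2$ vanishes at $\tau=0$, the second is bounded in modulus by
$CS\|\partial_t(\psi'v_1)\|_{H^{k-1}(Z)}\lesssim SA$. On the support of $v$ we have
$\psi'=-\vartheta_{t_0}$, so the third term equals
$\frac12Q(0)^2\int\vartheta_{t_0}'\|v_1\|^2dt$. Summing over $n$ proves
\eqref{eq:slice}.

\emph{Step 4: Conclusion.} On an interval of length one, $\Pi v$ varies by at most
$CS$. Hence \eqref{eq:slice} gives $A^2\lesssim A+SA$. With \eqref{eq:S}, we get
$A\lesssim1+\sqrt A$ and thus $A\lesssim1$. Since $k>d/2$, the function $v$ is
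bounded by a constant, which is the first assertion.

For the second, let $t_j:=-j\log2$ and $Z_j:=[t_{j+1},t_j]\times\Sph$, and set
\[
\sigma_j:=\sup_{Z_j}|v-\Pi v|+\int_{t_{j+1}}^{t_j}\|\partial_t\Pi v\|\,dt.
\]
Then $\sum_j\sigma_j^2\lesssim S^2\lesssim1$. The function
$y+r\omega\mapsto r\,\Pi v(t_j,\omega)$ belongs to $\Acal_y$, and comparing $U$ with
it gives $\osc(U;y,2^{-j})\lesssim\sum_{l\geq j}2^{j-l}\sigma_l$. Young's
inequality completes the proof.
\end{proof}

\begin{corollary}\label{cor:exact}
The function $U$ is Lipschitz continuous on $B_1$, and
\[
\|\nabla U\|_{L_\infty(B_1)}^2+\sum_{j=0}^\infty\osc(U;0,2^{-j})^2\lesssim1.
\]
\end{corollary}

\begin{proof}
Let $x\in B_1\setminus Y$ and $\delta:=\min\{\dist(x,Y),1/2\}$. Then
$|U(z)|\lesssim\delta+|z-x|$. For $\delta=1/2$, this holds because $U$ is bounded.
Otherwise it follows from Lemma~\ref{lem:site} at a nearest point $y\in Y$.
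Therefore $T_\delta U(x)\lesssim\delta$. Since $LU=g$ in $B_\delta(x)$, the rescaled
Lemma~\ref{lem:interior} gives $|\nabla U(x)|\lesssim1$ and
$\osc(U;x,r)\lesssim(r/\delta)^\eta$ for $r\leq\delta/2$. As $U$ is continuous and $Y$
is finite, the Lipschitz bound follows.

It remains to sum the oscillations over $\delta/2<r\leq1/4$, a range which is empty
unless $\delta<1/2$. There $B_r(x)\subset B_{4r}(y)$. The best approximation from
$\Acal_y$ on the larger ball has a bounded cone coefficient, and
$\big||z-y|-|z-x|\big|\leq\delta$. Thus
$\osc(U;x,r)\lesssim\osc(U;y,4r)+\delta/r$, which is square-summable over dyadic $r$.
We now take $x=0$. If $0\in Y$, Lemma~\ref{lem:site} applies directly.
\end{proof}

\subsection{The local estimate}
We can now prove the central result.

\begin{theorem}\label{thm:local}
Let $\beta\geq1$ and let $u$ be a residual with source $g$. For all $x\in\R^d$ and
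$0<\rho\leq1$, there holds
\[
\|\nabla u\|_{L_\infty(B_\rho(x))}
+\bigg(\sum_{j=0}^\infty\osc(u;x,2^{-j}\rho)^2\bigg)^{\frac12}
\leq C\big(\rho^{-1}T_\rho u(x)+\rho^{\gamma-1}[g]_\gamma\big).
\]
The constant $C$ depends only on $d$, $\beta$ and $\gamma$.
\end{theorem}

\begin{proof}
By scaling, we may assume $x=0$, $\rho=1$ and $T_1u(0)+[g]_\gamma\leq1$. If
$\beta>2$, then $H^k$ embeds into $C^{1,\alpha}$ for some $\alpha>0$, and
Lemma~\ref{lem:cacc} gives the claim.

Let $1\leq\beta\leq2$. Choose $\chi\in C_c^\infty(B_5)$ with $\chi=1$ on $B_4$, and set
\[
\tilde g:=L(\chi u)+\sum_i\chi(x_i)c_i\delta_{x_i}=L(\chi u)+\chi g-\chi Lu.
\]
Lemma~\ref{lem:cacc} shows $\|\tilde g\|_{H^{-k}}\lesssim1$. In $B_3$, we have
$\tilde g=g-L((1-\chi)u)$, and the last term is bounded there by $CT_1u(0)$. Hence
$\tilde g$ satisfies \eqref{eq:source} up to a constant factor.

We keep only the indices with $\chi(x_i)c_i\neq0$. By the sign condition, the weights
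$V_i:=c_i/u(x_i)$ lie in $(0,\infty]$, where $V_i:=\infty$ if $u(x_i)=0$. The
definition of $\tilde g$ says that $\chi u$ is the minimizer in $\Hcal$ of
\[
|\varphi|_k^2+\sum_iV_i\,\varphi(x_i)^2-2\langle\tilde g,\varphi\rangle,
\]
where an infinite weight imposes $\varphi(x_i)=0$. Let one weight $V_i$ vary in
$[0,\infty]$ while the others are fixed. Let $U_0$ be the minimizer for $V_i=0$,
and let $G$ be the Riesz representer of $\delta_{x_i}$ for the corresponding
energy and constraints. Then $G(x_i)>0$, and the minimizer for $V_i>0$ is
\[
U_0-\frac{U_0(x_i)}{V_i^{-1}+G(x_i)}\,G.
\]
It lies on the segment between the minimizers for $V_i=0$ and $V_i=\infty$. Treating
the weights one after the other, we see that $\chi u$ is a convex combination of
minimizers with all weights in $\{0,\infty\}$. These are solutions of
\eqref{eq:weak} with source $\tilde g$ for subsets $Y$ of the points $x_i$. The
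left-hand side of the assertion is a semi-norm, so Corollary~\ref{cor:exact}
completes the proof.
\end{proof}

\begin{remark}
Let $\Omega\subset B_{1/2}$ be any open set, and let finite sets $Y$ increase to a
dense subset of its complement. The solutions of \eqref{eq:weak} are orthogonal
projections onto decreasing subspaces. They converge to the solution of
$(-\Delta)^kU=g$ in the space of $H^k$-functions vanishing outside $\Omega$. By
Corollary~\ref{cor:exact}, this solution is Lipschitz continuous for every real
$k\in[(d+1)/2,(d+2)/2]$, with a bound independent of $\Omega$. This extends the
gradient bound of \cite{MM09,MM14} to fractional orders.
\end{remark}

\section{Error estimation and fold-free warps}\label{sec:error}

\subsection{Convergence in the Lipschitz norm}
Let $E\subset\R^d$ be either the closure of a bounded Lipschitz domain $D$, or a
compact connected $C^\infty$-submanifold of positive dimension without boundary.
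For $X\subset E$, let $h:=\max_{x\in E}\dist(x,X)$ be the fill distance. The
geometry of $E$ enters through the following lemma.

\begin{lemma}\label{lem:norming}
Let $\beta\geq1$, $x\in E$ and $0<R\leq1$, and let $P\in\Acal_x$ have Lipschitz
constant at most one. There is a function $\psi\in C_c^\infty(\R^d)$ which vanishes
on $E$ and satisfies
\[
T_R(P-\psi)(x)\lesssim\sup_{E\cap B_R(x)}|P|+R^2.
\]
Its support and each of its derivatives are bounded independently of $x$, $R$ and $P$.
\end{lemma}

\begin{proof}
For $\tilde P\in\Acal_x$, we have
$T_R\tilde P(x)\lesssim\|\tilde P\|_{L_\infty(B_R(x))}$. If $E=\overline D$, then
$E\cap B_R(x)$ contains a ball of radius $cR$. A nonzero element of $\Acal_x$ does not
vanish on a ball, because $d\geq2$. By scaling and compactness, the claim holds
with $\psi=0$.

If $E$ is a submanifold, write $P=c_0+(c_T+c_N)\cdot(z-x)+c_2|z-x|$, with $c_T$
tangential and $c_N$ normal at $x$. Let $\pi$ be the nearest point projection onto $E$,
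and let $\psi$ be $c_N\cdot(z-\pi(z))$ times a fixed cutoff in a tubular
neighborhood. Then $|\psi(z)-c_N\cdot(z-x)|\lesssim|z-x|^2$. As $2k>2$, we get
\[
T_R(P-\psi)(x)\lesssim|c_0|+R|c_T|+R|c_2|+R^2.
\]
The first three terms are bounded by a multiple of the supremum of $|P|$ over the
tangent disc of radius $R/2$ at $x$. Each point of this disc is within
$\mathcal{O}(R^2)$ of $E\cap B_R(x)$.
\end{proof}

\begin{theorem}\label{thm:conv}
Let $\beta\geq1$. There are constants $\theta,h_0,C>0$, depending only on $d$,
$\beta$, $\gamma$, $q$ and $E$, with the following property. If $X\subset E$ is
unisolvent, $\nu\geq0$ and $h_\nu:=(1+\nu^2)h\leq h_0$, then the error
$u:=f-s_{X,\nu}f$ satisfies
\[
\sup_{x,x'\in E,\ x\neq x'}\frac{|u(x)-u(x')|}{|x-x'|}\leq Ch_\nu^\theta\|f\|_\gamma.
\]
\end{theorem}

\begin{proof}
Since $[\,\cdot\,]_\gamma$ increases with $\gamma$, we may assume $\gamma\leq2$. Let
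$\|f\|_\gamma=1$ and $\varepsilon:=\max_E|u|$.

\emph{Step 1: Uniform bounds.} We fix a unisolvent set $\Xi\subset E$, independently
of $X$. By \eqref{eq:native} and \eqref{eq:growth}, we have
$T_1u(x)\lesssim1+\varepsilon$ for $x\in E$. Theorem~\ref{thm:local} gives
$\|\nabla u\|_{L_\infty(B_1(x))}\lesssim1+\varepsilon$. Let $R:=h_\nu^{1/3}$. Since $E$
is connected and $h_0$ is small, $B_R(x)$ contains at least $cR/h$ data sites. By
\eqref{eq:native}, one of them satisfies $|u(x_i)|\lesssim\nu(h/R)^{1/2}\leq R$. Hence
$\varepsilon\lesssim R(1+\varepsilon)$. For small $h_0$, we conclude that
$\varepsilon\leq1$ and
\begin{equation}\label{eq:uniform}
\varepsilon\lesssim h_\nu^{1/3},\qquad
T_1u(x)+\|\nabla u\|_{L_\infty(B_1(x))}+\sum_{j=0}^\infty\osc(u;x,2^{-j})^2\lesssim1
\quad\text{for }x\in E.
\end{equation}

\emph{Step 2: A recursion over the scales.} Fix $x\in E\setminus X$. Near $x$, the
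function $u$ is continuously differentiable. Let $G$ be the length of the
tangential part of $\nabla u(x)$, which is the full gradient if $E=\overline D$. Write
$o_j:=\osc(u;x,2^{-j})$ and let $P_j\in\Acal_x$ be a corresponding best
approximation. By \eqref{eq:uniform}, the Lipschitz constants of the $P_j$ are
bounded. Elements of $\Acal_x$ grow at most linearly, so telescoping gives
\[
\|u-P_j\|_{L_\infty(B_{2^{-i}}(x))}\lesssim2^{-i}\sum_{l=i}^jo_l\quad
\text{for }0\leq i\leq j.
\]
Now let $R:=2^{-j}$. We sum over dyadic annuli, use $2k\geq2$, and apply
\eqref{eq:uniform} outside $B_1(x)$. This yields
\[
T_R(u-P_j)(x)\lesssim R\sum_{l=0}^j2^{l-j}o_l+R^2.
\]
On $E\cap B_R(x)$, we have $|P_j|\leq\varepsilon+Ro_j$. Lemma~\ref{lem:norming}
therefore provides a function $\psi$ with
\[
R^{-1}T_R(u-\psi)(x)\lesssim\sum_{l=0}^j2^{l-j}o_l+\frac{\varepsilon}{R}+R.
\]
Since $\psi$ vanishes on $E\supset X$, the function $u-\psi$ is again a residual. Its
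source satisfies $[Lf-L\psi]_\gamma\lesssim1$, and its tangential gradient at $x$ is that
of $u$. Moreover, $\osc(\psi;x,r)\lesssim r$. Let $J\geq0$ be any integer with
$4^J\varepsilon\leq1$, so that $\varepsilon/R\leq R$ for $j\leq J$.
Theorem~\ref{thm:local} for $u-\psi$ with $\rho=R$ gives
\begin{equation}\label{eq:hole}
G^2+\sum_{l=j}^\infty o_l^2\lesssim\sum_{l=0}^j2^{l-j}o_l^2+4^{-(\gamma-1)j}
\quad\text{for }0\leq j\leq J.
\end{equation}

\emph{Step 3: Hole filling.} Let $1<\lambda\leq\min\{3/2,2^{\gamma-1}\}$. We multiply
\eqref{eq:hole} by $\lambda^j$ and sum over $j$ to obtain
\[
\lambda^JG^2+\frac1{\lambda-1}\sum_{l=0}^J(\lambda^l-1)o_l^2
\leq C_1\bigg(\sum_{l=0}^J\lambda^lo_l^2+1\bigg),
\]
where $C_1$ does not depend on $\lambda$. We fix $\lambda$ such that
$\lambda-1\leq1/C_1$. Then $\lambda^JG^2\leq C_1(\sum_lo_l^2+1)\lesssim1$. Taking $J$ as
large as possible shows $G\lesssim\varepsilon^{3\theta}\lesssim h_\nu^\theta$ with
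$\theta:=(\log_2\lambda)/12$.

Any two points $x,x'\in E$ are joined by a simple curve in $E$ of length
$\mathcal{O}(|x-x'|)$. Integrating the derivative of $u$ along it completes the proof.
\end{proof}

\begin{remark}
Theorem~\ref{thm:conv} also holds for the Mat\'ern kernel with Fourier transform
$(1+|\xi|^2)^{-k}$ and no polynomial part. This includes the exponential covariance
($\beta=1$) and Whittle's covariance ($\beta=2$). Indeed, \eqref{eq:native} then holds
with the $H^k$-norm, and $f-s_{X,\nu}f$ is a bounded residual with source
$Lf+((1-\Delta)^k-L)s_{X,\nu}f$. The second summand is bounded in $H^{1-k}$ by
$C\|f\|_{H^k}$. Since $\|\varphi\|_{H^{k-1}}\lesssim r|\varphi|_k$ for
$\varphi\in C_c^\infty(B_r(y))$, it is bounded in $[\,\cdot\,]_\gamma$ for
$\gamma\leq3/2$, and the proof applies.
\end{remark}

\subsection{The rate in the interior}
Away from the boundary, the exponent is explicit.

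\begin{theorem}\label{thm:interior}
Let $\beta\geq1$ and $E=\overline D$. There are constants $h_0,C>0$ such that, for all
unisolvent $X\subset E$ with $h\leq h_0$ and all $x\in D\setminus X$,
\[
|\nabla(f-s_Xf)(x)|\leq C\bigg(h^{\gamma-1}
+\Big(\frac{h}{\dist(x,\partial D)}\Big)^{d+\beta-1}\bigg)\|f\|_\gamma.
\]
\end{theorem}

\begin{proof}
Let $\|f\|_\gamma=1$, $u:=f-s_Xf$ and $\delta:=\dist(x,\partial D)$. By
\eqref{eq:uniform}, we may assume $\delta\geq h$. Let $\rho:=\Lambda h\leq1$ with a
constant $\Lambda>1$. Every $z\in E$ is within distance $h$ of a zero of $u$, so
Theorem~\ref{thm:local} gives
\[
|u(z)|\leq C\Lambda^{-1}\big(T_\rho u(z)+\rho^\gamma\big)\quad\text{for }z\in E.
\]
We apply $T_\rho$ and use $w*w\lesssim w$ to get
\[
T_\rho u(x)\leq T_\rho(\mathbf 1_{\R^d\setminus E}\,u)(x)
+C'\Lambda^{-1}\big(T_\rho u(x)+\rho^\gamma\big).
\]
For $\Lambda:=2C'+2$, the term $T_\rho u(x)$ on the right is absorbed. By
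\eqref{eq:uniform}, we have $|u(z)|\lesssim|z-x|$ for $h\leq|z-x|<1$ and
$T_1u(x)\lesssim1$. Hence
\[
T_\rho(\mathbf 1_{\R^d\setminus E}\,u)(x)
\leq\rho^{2k}\int_{|z-x|\geq\delta}\frac{|u(z)|}{|z-x|^{d+2k}}\,dz
\lesssim\rho^{2k}\delta^{1-2k}.
\]
A second application of Theorem~\ref{thm:local} gives the claim.
\end{proof}

For smooth $f$ we may take $\gamma=d+\beta$. On compact subsets of $D$, the gradients
then converge with order $d+\beta-1$ and the values with order $d+\beta$. The latter is
the order of interpolation on an infinite lattice, see \cite{Buh}.

\subsection{Landmark warps}
Given a deformation $\bs f=[f_1,\dots,f_d]^\intercal$, the \emph{warp} fitted to the
landmark pairs $(x_i,\bs f(x_i))$ is
$\bs\Phi:=[s_{X,\nu}f_1,\dots,s_{X,\nu}f_d]^\intercal$.

\begin{corollary}\label{cor:fold}
Let $\beta\geq1$. Assume that $\|f_l\|_\gamma<\infty$ for all $l$ and that
$|\bs f(x)-\bs f(x')|\geq\mu|x-x'|$ on $E$ for some $\mu>0$. There is $h_1>0$ such that
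every unisolvent $X\subset E$ and every $\nu\geq0$ with $(1+\nu^2)h\leq h_1$ give a warp
with
\[
|\bs\Phi(x)-\bs\Phi(x')|\geq\frac\mu2|x-x'|\quad\text{for all }x,x'\in E.
\]
Thus $\bs\Phi$ is a bi-Lipschitz embedding of $E$. If $E=\overline D$, then
$\det\nabla\bs\Phi$ has the sign of $\det\nabla\bs f$ and modulus at least $(\mu/2)^d$ on
$D\setminus X$. If moreover $\beta>1$, then $\bs\Phi$ is a $C^1$-diffeomorphism of $D$
onto its image.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:conv}, the Lipschitz constant of $\bs\Phi-\bs f$ on $E$ is at most
$\mu/2$ if $h_1$ is small. This gives the inequality. In $D\setminus X$, all matrices on the
segment from $\nabla\bs f$ to $\nabla\bs\Phi$ then have smallest singular value at least
$\mu/2$, which gives the statement on the determinant. For $\beta>1$, the kernel is
continuously differentiable, and the bound extends to all of $D$.
\end{proof}

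By Example~\ref{ex:classes} and Sobolev extension, the corollary covers every
bi-Lipschitz map of class $W^2_p(D)$ with $p>d$, both for the thin plate spline in $\R^2$
and for the kernel $-|x|$ in $\R^3$. These are exactly the exponents for which $W^2_p$
embeds into $C^1$.

\begin{remark}
Small deformations need no density at all. Let $\beta\geq1$, $q\geq1$ and $\nu=0$, and
let $X$ contain a fixed unisolvent set $\Xi$. By \eqref{eq:growth},
Theorem~\ref{thm:local} and Lemma~\ref{lem:interior}, we have
$\|\nabla s_Xf\|_{L_\infty(B)}\leq C_{\Xi,B}\|f\|_\gamma$ on every ball $B$. If the
displacement $\bs f-\mathrm{id}$ is small in $\|\cdot\|_\gamma$, the warp is therefore
bi-Lipschitz on $B$ for every choice of the remaining landmarks.
\end{remark}

\subsection{Sharpness}
Neither the degree of the kernel nor the order of the derivative can be improved.

\begin{theorem}\label{thm:sharp}
Let $D$ be a bounded Lipschitz domain.
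\begin{enumerate}
\item Let $\beta<1$, and let $\bs f$ be continuous and not a polynomial map of degree at
most $q$ on $D$. For every $X\subset D$ with sufficiently small fill distance and every
$\nu\geq0$, the warp is neither Lipschitz continuous nor injective on $D$.
\item Let $j\geq\max\{2,\beta/2\}$ be an integer. For every unisolvent $X_0\subset D$,
there is $f\in C_c^\infty(D)$ such that the supremum of $\|s_Xf\|_{W^j_\infty(D)}$ over
all finite sets $X_0\subset X\subset D$ is infinite.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) For small fill distance, $\bs f$ does not agree on $X$ with a polynomial map of degree
at most $q$. Hence some coefficient vector $\bs c_i$ is nonzero, and
\[
\bs\Phi(z)=\bs\Phi(x_i)+C_{d,\beta}\,\bs c_i|z-x_i|^\beta+\mathcal{O}(|z-x_i|).
\]
So $\bs\Phi$ is not Lipschitz continuous, and $\bs c_i\cdot\bs\Phi$ has a local extremum at
$x_i$. By invariance of domain, $\bs\Phi$ is injective on no neighborhood of $x_i$.

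(2) We may assume $0\in D\setminus X_0$. Choose $f\in C_c^\infty(D\setminus X_0)$ with
$f(z)=z_d$ on a ball $B\subset D\setminus X_0$ around the origin. If $\beta\leq2$, the
second derivatives of $\Kcal$ are unbounded, and it suffices to add one site at which
$f\neq0$.

Let $\beta>2$ and suppose that the supremum is finite. As $j\geq\beta/2$, no distribution
$\partial_1^j\delta_0+\sum_{|\alpha|<j}a_\alpha\partial^\alpha\delta_0$ belongs to
$H^{-k}$. For every $\Lambda>0$, there is hence $\varphi\in C_c^\infty(B)$ of arbitrarily
small $H^k$-norm with $\partial^\alpha\varphi(0)=0$ for $|\alpha|<j$ and
$\partial_1^j\varphi(0)=\Lambda$. Near the origin, the zero set of $f+\varphi$ is a smooth
graph $z_d=\phi(z_1,\dots,z_{d-1})$, and $j\geq2$ implies $\partial_1^j\phi(0)=-\Lambda$.

We add points of this graph to $X_0$ and obtain sets $X_l$ which become dense in it.
The errors $u_l:=f-s_{X_l}f=f+s_{X_l}\varphi$ vanish on $X_l$. The function
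$s_{X_l}\varphi$ vanishes on $X_0$ and has native space semi-norm at most $|\varphi|_k$.
As $\beta>2$, its gradient is small, and we may assume $\partial_du_l\geq1/2$ on $B$. By
assumption, the $u_l$ are bounded in $W^j_\infty(B)$ independently of $l$ and $\Lambda$. A
subsequence converges to a function with the same two bounds which vanishes on the
graph. The implicit function theorem then bounds $|\partial_1^j\phi(0)|$ independently of
$\Lambda$, which is a contradiction.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For $\beta\geq1$, the error of a polyharmonic spline obeys a gradient estimate at every
scale, wherever the data sites lie. This gives convergence in the Lipschitz norm under
a condition on the fill distance alone, and it shows that dense landmarks rule out folds
in thin plate spline registration and in biharmonic mesh deformation. In two or more
variables, the gain over the Sobolev embedding occurs for the first derivative only.

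Three questions remain open. The exponent $\theta$ at the boundary comes from hole filling
and is not claimed to be optimal. The landmark positions are assumed to be exact, so the
nugget acts as a regularization only and random errors in the data are not treated.
Finally, we have not determined whether H\"older continuity of the Jacobian of the true
deformation is enough.

\end{document}
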